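# The Cost of the Domain in Pure Private Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure differential privacy (DP), only finite hypothesis classes are online learnable against adaptive adversaries. We ask how the size of a finite class enters its mistake bound. Let $\mathcal H$ have Littlestone dimension $d$ and distinguish $n$ points of its domain. We first show that, for *every* such class, any $\varepsilon$-DP learner, proper or not, makes $\Omega(\min(T,(\log n+\log|\mathcal H|)/\varepsilon))$ mistakes in $T$ rounds. The learner thus pays for the description length of an example, which can be exponentially larger than that of the target. We then give a learner that makes $\tilde O(d(\log n+\log T)/\varepsilon)$ mistakes. Together with a known lower bound in $T$, this determines the optimal mistake bound of every class up to roughly a square, and up to a constant factor when $d$ is bounded. The square cannot be avoided by any bound that depends only on the two sizes.

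## 1 Introduction

Many learning systems are retrained continually on personal data, and their users react to the models they publish. Differential privacy [DMNS06] is the usual way to limit what these models reveal about an individual. Online learning against an adaptive adversary is the usual way to account for the users' reactions.

The difficulty of learning a class is normally measured by a dimension that can stay small while the class and its domain grow. Without privacy, the mistake bound is the Littlestone dimension [Lit88]. Under pure DP, the representation dimension characterizes both PAC learning [BNS19] and online learnability against oblivious adversaries [LWY24].

Li, Wang and Ye [LWY24] found that pure DP behaves differently against adaptive adversaries. Point functions on $n$ points have constant Littlestone and representation dimensions, yet they require $\Omega(\min(T,\log n/\varepsilon))$ mistakes. In a footnote, they observe that no infinite class is learnable in this model.

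So size matters, but their example does not say which size. There are as many point functions as points. In general, the number of distinguishable points can be exponentially larger than the number of hypotheses. It is natural to read the bound as the cost of naming the target, since the proof recovers the target from the learner's outputs. We ask the following question.

> *Must a pure private learner also pay for the size of the domain, whatever the class? How far do the two sizes determine the mistake bound?*

### 1.1 Main Results

Let $n$ be the number of domain points after identifying those that no hypothesis tells apart, and let $d$ be the Littlestone dimension.

**Every class pays for its domain.** We prove a lower bound of $\Omega(\min(T,(\log n+\log|\mathcal H|)/\varepsilon))$ for every class with at least two hypotheses (Theorem 3.4). For example, the $q$ coordinate functions on $\{0,1\}^q$ require $\Omega(\min(T,q/\varepsilon))$ mistakes even from improper learners. Against oblivious adversaries, $O(\log^2(qT)/\varepsilon)$ suffice [AFKT23b]. The proof is a short argument in linear algebra and assumes nothing about the structure of the class.

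**Paying about $d$ times is enough.** We give a learner with $\tilde O(d(\log n+\log T)/\varepsilon)$ expected mistakes, where $\tilde O$ hides only factors polylogarithmic in $d$ (Theorem 4.4). Hence the rate $\Theta((\log n+\log T)/\varepsilon)$, known for point functions, holds for every class of bounded Littlestone dimension with at least three hypotheses.

**Between the sum and the product.** Since $d\le\log|\mathcal H|$, the mistake bound lies between the sum and the product of $\log n$ and $\log|\mathcal H|$, apart from $1/\varepsilon$ and logarithmic factors. Both extremes occur over a wide range of the two sizes (Theorem 4.6). Table 1 summarizes the bounds.

**Table 1.** $\varepsilon$ times the optimal mistake bound, up to constants, under the conditions of Corollary 4.5.

| | Lower bound | Upper bound |
|---|---|---|
| Point functions [LWY24] | $\log n+\log T$ | $\log n+\log T$ |
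| Every class [LWY24] | $d\log T$ | $\lvert\mathcal H\rvert\log^2\lvert\mathcal H\rvert+\log\lvert\mathcal H\rvert\log T$ |
| Every class (this paper) | $\log n+\log\lvert\mathcal H\rvert+d\log T$ | $\tilde O(d\log n+d\log T)$ |

### 1.2 Related Work

The closest work is [LWY24], discussed above. For prediction from $q\ge 2T$ experts, Asi et al. [AFKT23a] proved that pure DP forces linear regret against adaptive adversaries. Li and Ye [LY26] built on the approximate DP lower bound of that paper to show $\tilde\Omega(\sqrt T)$ regret in the realizable case. These bounds concern learners that name an expert, and adversaries that may raise the loss of the named expert. An improper learner names no expert, and a general class need not offer such examples.

Under approximate DP, every Littlestone class is online learnable, regardless of its domain [GL21]. The mistake bound can be made logarithmic in $T$ against adaptive adversaries [LWY25] and polynomial in $d$ against oblivious ones [Lyu25]. Sanyal [San26] gives lower bounds against oblivious adversaries for large $\delta$.

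Our lower bound compares the learner with its run on a dummy input, as in [BNS19]. The combinatorial step was suggested by Berge's pairing theorem for down-closed set families [Ber76], and its algebraic form resembles Smolensky's degree reduction [Smo87].

Our learner combines weighted majority [LW94] with sparse-vector monitoring of mistakes [AFKT23b, LWY24] and small synthetic datasets [BLR13]. Sanitized batches were used for agnostic online learning in [LWY25]. The dyadic schedule comes from continual counting [DNPR10, CSS11] and merge-and-reduce [BS80]. Our potential is a discounted, weighted form of the thicket shatter function [Bha21], in the spirit of the weighted Littlestone dimension of [FHMM23].

## 2 Preliminaries

**Notation.** We write $\log$ for the base-two logarithm. For an example $z=(x,y)$, let $\ell_z(h)=\mathbb I[h(x)\ne y]$. A *counterexample* to $g$ is an example on which $g$ errs.

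### 2.1 Online Learning

Fix $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $|\mathcal H|\ge2$, and a horizon $T\ge2$. In round $t$ the learner publishes an arbitrary $h_t:\mathcal X\to\{0,1\}$ and then receives $(x_t,y_t)$. It makes a mistake if $h_t(x_t)\ne y_t$. The stream must be *realizable*, that is, consistent with some member of $\mathcal H$.

An *adaptive* adversary knows the learner's strategy and chooses $(x_t,y_t)$ after seeing $h_1,\dots,h_{t-1}$. A *strong* adaptive adversary also sees $h_t$. Our lower bounds use the former, and our upper bound holds against the latter.

If $h(x)=h(x')$ for all $h\in\mathcal H$, identifying $x$ with $x'$ does not change the problem. We therefore assume that $\mathcal H$ separates the points of $\mathcal X$, and set $n=|\mathcal X|$. We take $\mathcal H$, and hence $\mathcal X$, to be finite. Lower bounds for infinite classes follow by restriction.

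A *decision tree* is a finite binary tree whose internal nodes query points of $\mathcal X$. Each hypothesis follows its own labels to a leaf. The *Littlestone dimension* $d$ is the largest depth of a complete decision tree in which every leaf is reached by some member of $\mathcal H$. If a point splits a class into two nonempty parts, at least one part has smaller dimension.

### 2.2 Differential Privacy

**Definition 2.1.** A learner $\mathcal A$ is *$\varepsilon$-DP* if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]$ for all sets $O$ of output sequences and all streams $S,S'$, realizable or not, that differ in one example.

Fix a deterministic adversary, and let $S(\tau)$ be the stream it produces in response to an output sequence $\tau$. Fixing the learner's coins and using induction on the round gives the following.

**Fact 2.2.** The interaction outputs $\tau$ with probability $\Pr[\mathcal A(S(\tau))=\tau]$.

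In particular, Definition 2.1 also gives privacy against adaptive adversaries. We write $M_{\mathcal H}(T,\varepsilon)$ for the optimal worst-case expected number of mistakes of an $\varepsilon$-DP learner against adaptive adversaries.

## 3 A General Lower Bound on the Number of Mistakes

The proof has two steps. Section 3.1 reduces the problem to a game without privacy, and Section 3.2 gives a strategy for this game for every class.

### 3.1 A Lower Bound from Refuting Families

A packing argument that recovers the target cannot prove more than $\log|\mathcal H|/\varepsilon$, while $\log n$ may be as large as $|\mathcal H|$. We therefore pack strategies of the adversary.

**Definition 3.1.** A *refuter* is a deterministic procedure that receives functions $g_1,g_2,\ldots:\mathcal X\to\{0,1\}$ one at a time and answers each with an example, so that its answers are always realizable. It *fails* on $g_1,\dots,g_K$ if, for some $j\le K$, its $j$-th answer is not a counterexample to $g_j$. A list of refuters is a *refuting family* if, for every $K$ and every $g_1,\dots,g_K$, at most $2^K$ of them fail.

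There is an easy family of size $|\mathcal H|$. The refuter indexed by $h$ labels all its answers by $h$ and gives a counterexample whenever $g_j\ne h$. At most $K$ of these refuters fail.

A refuter sees $g_j$ before answering, which our adversary cannot do. Moreover, a family of size $N$ is only guaranteed to last about $\log N$ steps, whereas we need $\log N/\varepsilon$ rounds. One construction handles both issues. We cut time into blocks of about $1/\varepsilon$ rounds. We let $g_j$ be the majority prediction that the learner *would* make during block $j$, had its outputs so far come from a dummy stream. The adversary can compute $g_j$ in advance and repeat the refuter's answer throughout the block. The dummy run is exponentially unlikely to do well, and group privacy transfers this to the real run.

**Lemma 3.2.** If $\mathcal H$ has a refuting family of size $N$ and $\varepsilon\le1/16$, then $M_{\mathcal H}(T,\varepsilon)=\Omega(\min(T,\log N/\varepsilon))$.

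### 3.2 Incorporating the Size of the Domain

We now construct a family of size $n$. Each refuter keeps a set $V\subseteq\mathcal H$ of hypotheses consistent with its answers. We say that $V$ *refutes* $g$ if there is a point $x$ with $h(x)\ne g(x)$ for all $h\in V$. The empty set refutes everything. If $V$ refutes $g$, the refuter can answer $(x,1-g(x))$ and keep $V$. Otherwise it must shrink $V$. We need to coordinate the refuters so that few of their sets become empty.

Associate with $V$ the *monomial* $\mu_V=\prod_{h\in V}h\in\mathbb R^{\mathcal X}$, where $\mu_\emptyset=1$. Since $\mathcal H$ separates points, there are $n$ linearly independent monomials. If $V$ does not refute $g$, then $\prod_{h\in V}(h-g)$ vanishes identically. Expanding the product and using $g^2=g$ gives

$$
\mu_V=\sum_{U\subsetneq V}(-1)^{|V\setminus U|+1}\,g\,\mu_U. \tag{1}
$$

Thus we can shrink $V$ and preserve linear independence, provided that we multiply its monomial by $g$. Algorithm 1 does so repeatedly. After $K$ steps, a refuter whose set is empty holds a product of some of $g_1,\dots,g_K$, and there are only $2^K$ such products.

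> **Algorithm 1: Shrinking the sets**
>
> **Input:** sets $V_1,\dots,V_N\subseteq\mathcal H$ with linearly independent monomials; functions $g_1,g_2,\dots$ arriving online.
>
> 1. Set $J_i\gets\emptyset$ for all $i$. Throughout, write $\varphi_i=\mu_{V_i}\prod_{l\in J_i}g_l$.
> 2. When $g_j$ arrives, repeat the following while some $V_i$ does not refute $g_j$, breaking ties by a fixed rule:
>    - Choose $U\subsetneq V_i$ such that $\mu_U\prod_{l\in J_i\cup\{j\}}g_l\notin\operatorname{span}\{\varphi_{i'}:i'\ne i\}$.
>    - Set $V_i\gets U$ and $J_i\gets J_i\cup\{j\}$.

**Lemma 3.3.** Algorithm 1 is well defined. After it processes $g_j$, every $V_i$ refutes $g_j$, and at most $2^j$ of the $V_i$ are empty.

Combining the two lemmas gives our main lower bound.

**Theorem 3.4.** For every class $\mathcal H$ with $|\mathcal H|\ge2$ and every $\varepsilon\le1/16$,

$$
M_{\mathcal H}(T,\varepsilon)=\Omega\left(\min\left(T,\frac{\log n+\log|\mathcal H|}{\varepsilon}\right)\right).
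$$

The hidden constant is absolute.

## 4 Learning Against Adaptive Adversaries

Our learner works in phases. It publishes a weighted majority vote, waits for $m$ mistakes, and updates the weights with a private summary of these mistakes. The weights are public, so the adversary learns nothing further from seeing the vote.

The difficulty is the size of $m$. The mistakes may all occur at different points. The mechanism of [BLR13] gives a summary that is accurate for every hypothesis, but it multiplies $\log n$ by the VC dimension. We use much shorter summaries, which are accurate only for most of the current weight. Such a summary becomes unreliable as the weights move, so we replace it by a longer one before that happens.

### 4.1 A Potential for Littlestone Classes

Using the total weight as the potential would lead to $\log|\mathcal H|$ phases. To obtain about $d$ phases, we measure weight differently. Let $L$ be the smallest positive integer with $2^L>12d\ln(42L)$, and set

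$$
R=2^L,\qquad \lambda=42L,\qquad C=\lambda^2,\qquad \theta=e^{-1/C}.
$$

Then $L=O(\log(2d))$, and by minimality $R\le24d\ln(42L)=O(d\log\log(4d))$. For $w:\mathcal H\to[0,\infty)$, define

$$
\|w\|=\sup_{\text{decision trees}}\ \sum_{\text{leaves }v}\theta^{\operatorname{depth}(v)}\max_{h\text{ reaching }v}w(h),
$$

where a maximum over the empty set is $0$.

**Lemma 4.1.** The map $\|\cdot\|$ is monotone, positively homogeneous and subadditive, and $\|w\|\ge\max_hw(h)$. Moreover:

1. $\|wu\|\le\|w\|^{1-1/\lambda}\|wu^\lambda\|^{1/\lambda}$ for all $u:\mathcal H\to[0,\infty)$.
2. If the labels of $k$ points partition $\mathcal H$ into cells $V$, then $\sum_V\|w\mathbb I_V\|\le\theta^{-k}\|w\|$.
3. $\|1\|\le C^d$.

For a cumulative loss $P:\mathcal H\to\mathbb R$, our potential is $\Phi(P)=-\ln\|e^{-P}\|$.

### 4.2 Summarizing the Mistakes

We measure the distance between two losses $A$ and $B$ under the weights $e^{-P}$ by

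$$
\Delta_P(A,B)=\frac1\lambda\ln\frac{\|e^{-P+\lambda|A-B|}\|}{\|e^{-P}\|}.
$$

An *$r$-summary* is a function $B=\frac1C\sum_{i=1}^{Cr}\ell_{z_i}$ given by a list of $Cr$ examples. The next lemma shows that the loss of $r$ phases has a good $r$-summary, whatever the VC dimension is.

**Lemma 4.2.** Let $r$ be a positive integer and $A=r\,\mathbb E_{z\sim\mathcal D}[\ell_z]$ for a distribution $\mathcal D$ over examples. For every $P$, some $r$-summary $B$ satisfies $\Delta_P(A,B)\le4r/\lambda$.

Such a summary remains usable for another $r$ phases.

**Lemma 4.3.** For every $P$ and all $A,B,G:\mathcal H\to[0,r]$,

$$
|\Phi(P+A+G)-\Phi(P+B+G)|\le\Delta_P(A,B)+2r/\lambda.
$$

This fits a binary counter, in which a block of $r$ phases is merged into a larger block after exactly $r$ more phases. Set

$$
m=\left\lceil\frac{8L\lambda^3\ln(2n)+16\ln(2T^2)}{\varepsilon}\right\rceil .
$$

Phase $s$ stores a list $D_s$ of $m$ examples. For an interval $I$ of phases, write $A_I=\frac1m\sum_{s\in I}\sum_{z\in D_s}\ell_z$.

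> **Algorithm 2: The learner**
>
> Repeat the following *epoch* until round $T$. Set $P_0\gets0$, and for $s=1,\dots,R$:
>
> 1. For each $x$, let $g_s(x)$ be a label $y$ maximizing $\|e^{-P_{s-1}}\mathbb I_{\{h:h(x)=y\}}\|$, with ties broken by a fixed rule.
> 2. Start $\mathsf{AboveThreshold}$ with privacy parameter $\varepsilon/2$ and threshold $2m$. Until it halts, publish $g_s$, receive an example, and query the number of mistakes made in this phase.
> 3. Let $D_s$ be the first $m$ examples of this phase on which $g_s$ erred. If there are fewer, pad with a fixed example.
> 4. If $s<R$, let $r$ be the largest power of two dividing $s$. Select an $r$-summary $B$ by the exponential mechanism with privacy parameter $\varepsilon/(2L)$, sensitivity $1/m$ and cost $\Delta_{P_{s-r}}(A_{(s-r,s]},B)$. Set $P_s\gets P_{s-r}+B$.

Each phase raises the potential by at least $1/3$, and the errors of all summaries together take back at most half of this gain. Realizability limits the total gain to $d\ln C<R/6$. An epoch can therefore be completed only if one of the private mechanisms is inaccurate.

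**Theorem 4.4.** For $\varepsilon\le1$, Algorithm 2 is $\varepsilon$-DP. Against any strong adaptive adversary, its expected number of mistakes is

$$
O\left(\frac{d\log\log(4d)\cdot\big(\log^4(2d)\log(2n)+\log T\big)}{\varepsilon}\right).
$$

### 4.3 Comparing to the Lower Bounds

The general lower bound of [LWY24, Section 4.2] gives $M_{\mathcal H}(T,\varepsilon)=\Omega(d\log T/\varepsilon)$ whenever $|\mathcal H|\ge3$, $T>d^2$ and $\varepsilon\ge\ln T/T^{1/4}$. Together with Theorems 3.4 and 4.4, this yields the following.

**Corollary 4.5.** Suppose that $|\mathcal H|\ge3$, $\ln T/T^{1/4}\le\varepsilon\le1/16$ and $T>\max(d^2,\log(n|\mathcal H|)/\varepsilon)$. Then

$$
\Omega(\log n+\log|\mathcal H|+d\log T)\ \le\ \varepsilon M_{\mathcal H}(T,\varepsilon)\ \le\ \tilde O(d\log n+d\log T).
$$

In particular, $\varepsilon M_{\mathcal H}(T,\varepsilon)$ lies between $\Omega(\log(n|\mathcal H|T))$ and $\tilde O(\log^2(n|\mathcal H|T))$. For bounded $d$ it equals $\Theta(\log n+\log T)$.

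The bounds also meet for natural classes of large dimension. The indicators of subspaces of $\mathbb F_p^k$, for $k\ge2$, have $d=k$, $n\le p^k$ and $|\mathcal H|\ge p^{\lfloor k^2/4\rfloor}$. Their mistake bound is therefore $\tilde\Theta((k^2\log p+k\log T)/\varepsilon)$.

Every class satisfies $\log\log|\mathcal H|\le\log n\le|\mathcal H|$. Both the sum and the product are attained from the bottom of this range up to $\log n=|\mathcal H|^{\Omega(1)}$.

**Theorem 4.6.** Let $a\ge2$ and $k$ be integers with $\log a\le k\le2^{a/2}$, and let $\varepsilon\le1/16$. There are two classes $\mathcal H^\times$ and $\mathcal H^+$, each with $\log|\mathcal H|=\Theta(a)$ and $\log n=\Theta(k)$, such that

$$
M_{\mathcal H^\times}(T,\varepsilon)=\Omega\left(\min\left(T,\frac{ak}{\varepsilon}\right)\right),
\qquad
M_{\mathcal H^+}(T,\varepsilon)\le\frac{(a+k)\log T}{\varepsilon}\operatorname{polylog}(a+k).
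$$

Since $\mathcal H^\times$ has $d=O(a)$, it also shows that the product $d\log n$ in Theorem 4.4 is necessary.

## 5 Discussion

We have shown that a pure private learner facing an adaptive adversary always pays for its domain, and that the two sizes determine its mistake bound up to roughly a square. Two questions remain open.

**An exact characterization.** For an individual class, our bounds can differ by a factor of $\tilde O(d)$. By Theorem 4.6, closing this gap requires a parameter other than size. One candidate is the logarithm of the size of the largest refuting family. We do not know a matching algorithm.

**Efficiency.** Algorithm 2 is improper and computationally inefficient. It would be useful to know which classes admit efficient learners with a comparable mistake bound.

## A Additional Preliminaries

**Lemma A.1 (Azuma–Hoeffding).** If $Y_1,\dots,Y_K\in[0,1]$ are adapted to a filtration and each has conditional mean at least $1/2$ given the past, then $\Pr[\sum_jY_j\le K/4]\le e^{-K/8}$.

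**Lemma A.2 ($\mathsf{AboveThreshold}$, see [DR14]).** Add $\mathrm{Lap}(2/\varepsilon')$ to a threshold. Add fresh $\mathrm{Lap}(4/\varepsilon')$ to each of a sequence of sensitivity-1 queries, and halt when a noisy query reaches the noisy threshold. The halting time is $\varepsilon'$-DP. Here $\Pr[|\mathrm{Lap}(b)|>t]=e^{-t/b}$.

**Lemma A.3 (Exponential mechanism [MT07]).** Given $F$ candidates whose costs have sensitivity $\eta$, there is an $\varepsilon'$-DP mechanism that, with probability at least $1-\beta$, selects one whose cost exceeds the minimum by at most $(2\eta/\varepsilon')\ln(F/\beta)$.

## B Proofs from Section 3

### B.1 Proof of Lemma 3.2

Let $\mathcal A$ be $\varepsilon$-DP, and set

$$
b=\lfloor1/(16\varepsilon)\rfloor,\qquad K=\min\big(\lfloor T/b\rfloor,\lfloor\tfrac12\log N\rfloor\big).
$$

First suppose that $K<32$. Then $\min(T,\log N/\varepsilon)=O(\min(T,1/\varepsilon))$. Choose a point $x$ at which $\mathcal H$ takes both labels, and consider the constant streams of $(x,0)$ and of $(x,1)$. By group privacy, in each round $t\le1/\varepsilon$ the error probabilities on the two streams sum to at least $1/e$. One of the streams therefore causes $\Omega(\min(T,1/\varepsilon))$ expected mistakes, as required.

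Now let $K\ge32$. Divide the first $Kb$ rounds into $K$ blocks of length $b$. Let $Q$ be the law of $(h_1,\dots,h_{Kb})$ when $\mathcal A$ runs on some fixed dummy stream. Given the outputs $\tau_{<j}$ of the first $j-1$ blocks, define

$$
g_j(x)=\mathbb I\left[\ \mathbb E_Q\Big[\frac1b\sum_{t\in\text{block }j}h_t(x)\ \Big|\ \tau_{<j}\Big]\ge\frac12\ \right].
$$

If $\tau_{<j}$ has probability zero under $Q$, set $g_j=0$.

For $i\in[N]$, adversary $i$ passes $g_j$ to refuter $i$ at the start of block $j$ and presents the answer in every round of the block. After round $Kb$ it repeats its last example. This adversary is deterministic, uses only past outputs, and produces a realizable stream.

Let $O_i$ be the set of output sequences of length $Kb$ that make at most $Kb/4$ mistakes against adversary $i$. We first bound $Q(O_i)$. If the $j$-th answer of refuter $i$ is a counterexample to $g_j$, let $Y_j$ be the fraction of outputs in block $j$ that err on it. Otherwise let $Y_j=1$. The answer is determined by $\tau_{<j}$, so the definition of $g_j$ gives $\mathbb E_Q[Y_j\mid\tau_{<j}]\ge1/2$.

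On $O_i$, either refuter $i$ fails or $\sum_jY_j\le K/4$. The sequence $g_1,\dots,g_K$ is a function of the outputs and does not depend on $i$. Hence at most $2^K$ refuters fail on each output sequence. By Lemma A.1 and $N\ge4^K$,

$$
\frac1N\sum_{i=1}^NQ(O_i)\le\frac{2^K}{N}+e^{-K/8}\le2e^{-K/8}.
$$

Fix $i$ with $Q(O_i)\le2e^{-K/8}$. By Fact 2.2 and group privacy, every output sequence of length $Kb$ is at most $e^{\varepsilon Kb}\le e^{K/16}$ times as likely in the interaction with adversary $i$ as under $Q$. So $O_i$ has probability at most $2e^{-K/16}<1/2$ in that interaction. The expected number of mistakes is at least $Kb/8=\Omega(\min(T,\log N/\varepsilon))$. ∎

### B.2 Proof of Lemma 3.3

We show that $\varphi_1,\dots,\varphi_N$ remain linearly independent. This holds initially by assumption. Suppose that $V_i$ does not refute $g_j$. Then at every point some $h\in V_i$ agrees with $g_j$, so (1) holds. Multiplying it by $\prod_{l\in J_i}g_l$ and using $g_j^2=g_j$ gives

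$$
\varphi_i=\sum_{U\subsetneq V_i}(-1)^{|V_i\setminus U|+1}\,\mu_U\prod_{l\in J_i\cup\{j\}}g_l .
$$

The left side lies outside the span of the other $\varphi_{i'}$, and hence so does some summand. Thus the required $U$ exists, and the update preserves independence.

Each update decreases $\sum_i|V_i|$, so the loop ends, and then every $V_i$ refutes $g_j$. If $V_i=\emptyset$, then $\varphi_i=\prod_{l\in J_i}g_l$ with $J_i\subseteq[j]$. By independence, different such indices $i$ have different sets $J_i$. There are therefore at most $2^j$ of them. ∎

### B.3 Proof of Theorem 3.4

Since $\mathcal H$ separates points, the indicator of $x\in\mathcal X$ equals

$$
\prod_{h:h(x)=1}h\prod_{h:h(x)=0}(1-h).
$$

Expanding this product shows that the monomials span $\mathbb R^{\mathcal X}$. Choose $V_1,\dots,V_n$ whose monomials form a basis.

Refuter $i$ simulates Algorithm 1 on these sets. If $V_i$ is nonempty after $g_j$ is processed, it answers $(x,1-g_j(x))$, where $x$ witnesses that $V_i$ refutes $g_j$. Otherwise it repeats its previous answer, or gives a fixed realizable example if $j=1$.

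The set $V_i$ only shrinks, so every member of its last nonempty value is consistent with all the witnesses given. The answers are therefore realizable. Refuter $i$ fails on $g_1,\dots,g_K$ only if $V_i$ is empty after step $K$. By Lemma 3.3, we have a refuting family of size $n$.

Section 3.1 gave a family of size $|\mathcal H|$. Applying Lemma 3.2 to the larger of the two proves the theorem. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 4.1

Choosing a tree and one hypothesis at each nonempty leaf expresses $\|w\|$ as a supremum of functionals $\sum_hp(h)w(h)$ with $0\le p\le1$. This gives finiteness, monotonicity, homogeneity and subadditivity. Hölder's inequality for each $p$ gives item 1. The tree with a single leaf gives $\|w\|\ge\max_hw(h)$.

For item 2, take the complete tree that queries the $k$ points. At the leaf of each cell $V$, attach a tree that nearly attains $\|w\mathbb I_V\|$. The resulting value is arbitrarily close to $\theta^k\sum_V\|w\mathbb I_V\|$.

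For item 3, we show by induction on the tree that its value on $\mathbb I_V$ is at most $C^k$ whenever $V$ is nonempty and has Littlestone dimension at most $k$. A single leaf has value $1$. If the root does not split $V$, the value is at most $\theta C^k$. If it does, one side has dimension at most $k-1$, so the value is at most

$$
\theta(C^k+C^{k-1})=e^{-1/C}(1+1/C)\,C^k\le C^k.\qquad∎
$$

### C.2 Proof of Lemma 4.2

Let $w=e^{-P}$ and $k=Cr$. Draw $z_1,\dots,z_k,z'_1,\dots,z'_k$ independently from $\mathcal D$, and let $B$ and $B'$ be the two resulting $r$-summaries. Since $\mathbb E[B']=A$, Jensen's inequality gives $e^{\lambda|A-B|}\le\mathbb E_{B'}e^{\lambda|B'-B|}$ pointwise.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, and put

$$
u_\sigma=\exp\Big(\frac\lambda C\Big|\sum_{i=1}^k\sigma_i(\ell_{z_i}-\ell_{z'_i})\Big|\Big).
$$

The map $\|\cdot\|$ is monotone and convex, and swapping $z_i$ with $z'_i$ preserves their joint law. Hence

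$$
\mathbb E\|we^{\lambda|A-B|}\|\le\mathbb E\|we^{\lambda|B'-B|}\|=\mathbb E\|wu_\sigma\|.
$$

Fix the $2k$ examples. On each cell $V$ of the partition induced by their points, $u_\sigma$ is constant. By $\cosh t\le e^{t^2/2}$, the expectation of this constant over $\sigma$ is at most $2\exp(\lambda^2k/(2C^2))=2e^{r/2}$. Subadditivity and item 2 of Lemma 4.1 now give

$$
\mathbb E_\sigma\|wu_\sigma\|\le2e^{r/2}\sum_V\|w\mathbb I_V\|\le2e^{r/2}\theta^{-2k}\|w\|=2e^{5r/2}\|w\|\le e^{4r}\|w\|.
$$

Some outcome of $B$ therefore satisfies $\Delta_P(A,B)\le4r/\lambda$. ∎

### C.3 Proof of Lemma 4.3

Let $w=e^{-P-A-G}$, so that $e^{-2r}e^{-P}\le w\le e^{-P}$. By monotonicity and item 1 of Lemma 4.1,

$$
\frac{\|e^{-P-B-G}\|}{\|w\|}
\le\frac{\|we^{|A-B|}\|}{\|w\|}
\le\left(\frac{\|we^{\lambda|A-B|}\|}{\|w\|}\right)^{1/\lambda}
\le e^{2r/\lambda+\Delta_P(A,B)}.
$$

Taking logarithms gives one direction. Exchanging $A$ and $B$ gives the other. ∎

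### C.4 Proof of Theorem 4.4

**Privacy.** Fix a transcript consisting of all halting times and all selected summaries. It determines the phases, the functions $P_s$ and the published hypotheses. Its probability on a given stream is a product with one factor for each instance of $\mathsf{AboveThreshold}$ and one for each selection.

Change one example, say in phase $s$ of some epoch. Only the $\mathsf{AboveThreshold}$ factor of that phase changes, by a ratio of at most $e^{\varepsilon/2}$.

In the list of mistakes of this phase, at most one entry is inserted, deleted or replaced. So the multiset $D_s$ changes by at most one replacement, and $A_I$ changes pointwise by at most $1/m$ for each $I\ni s$. By monotonicity and homogeneity, $\Delta_P(A_I,B)$ also changes by at most $1/m$. At most $L$ summarized intervals contain $s$, namely at most one of each length $1,2,\dots,R/2$. Each contributes a ratio of at most $e^{\varepsilon/(2L)}$. The total ratio is at most $e^\varepsilon$.

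**Accuracy of the mechanisms.** At most $2T$ Laplace variables are used, each of scale at most $8/\varepsilon$. Let $E$ be the event that all of them have absolute value at most $m/2$. By the choice of $m$, we have $\Pr[E]\ge1-1/T$. On $E$, every phase contains at most $3m$ mistakes. Every completed phase contains at least $m$, so no padding is used.

Call a selection *accurate* if its cost is at most $5r/\lambda$. There are at most $(2n)^{Cr}$ candidates. By Lemma 4.2, applied to the uniform distribution on the $rm$ stored examples, one of them has cost at most $4r/\lambda$. Since $\ln(2R)\le Cr\ln(2n)$, the excess cost in Lemma A.3 with $\beta=1/(2R)$ is at most

$$
\frac{4L}{m\varepsilon}\cdot2Cr\ln(2n)\le\frac r\lambda .
$$

Conditioned on the history before it starts, an epoch thus contains an inaccurate selection with probability at most $1/2$.

**Claim C.1.** On $E$, every completed epoch contains an inaccurate selection.

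*Proof.* Suppose that all selections of a completed epoch are accurate. For a dyadic interval $I=(a,a+r]\subseteq(0,R]$, define

$$
\Gamma(I)=\Phi(P_a+A_I)-\Phi(P_a).
$$

First let $I=\{s\}$ and $w=e^{-P_{s-1}}$. Each $z\in D_s$ is a counterexample to $g_s$, so step 1 of Algorithm 2 gives $\|w\ell_z\|\ge\|w(1-\ell_z)\|$. By subadditivity and item 2 of Lemma 4.1,

$$
\|we^{-\ell_z}\|\le e^{-1}\|w\ell_z\|+\|w(1-\ell_z)\|\le\frac{1+e^{-1}}{2\theta}\|w\|\le e^{-1/3}\|w\|,
$$

where the last step uses $C\ge42^2$. Since $e^{-A_I}\le\frac1m\sum_{z\in D_s}e^{-\ell_z}$, we obtain $\Gamma(\{s\})\ge1/3$.

Next let $I=(a,a+2r]$ have halves $J$ and $J'$, and put $s=a+r$. The largest power of two dividing $s$ is $r$. Hence $P_s=P_a+B$ for an $r$-summary $B$ with $\Delta_{P_a}(A_J,B)\le5r/\lambda$. Applying Lemma 4.3 first with $G=A_{J'}$ and then with $G=0$ gives

$$
\begin{aligned}
\Phi(P_a+A_J+A_{J'})&\ge\Phi(P_s+A_{J'})-7r/\lambda\\
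&=\Gamma(J')+\Phi(P_s)-7r/\lambda\\
&\ge\Gamma(J')+\Phi(P_a+A_J)-14r/\lambda .
\end{aligned}
$$

That is, $\Gamma(I)\ge\Gamma(J)+\Gamma(J')-7|I|/\lambda$. Summing over the $L$ levels of the dyadic tree,

$$
\Gamma((0,R])\ge\frac R3-\frac{7LR}{\lambda}=\frac R6>d\ln C .
$$

On the other hand, some $h^\star\in\mathcal H$ is consistent with every stored example, so $\|e^{-A_{(0,R]}}\|\ge1$. Since $P_0=0$, item 3 of Lemma 4.1 gives $\Gamma((0,R])\le\ln\|1\|\le d\ln C$, a contradiction. ∎

**Counting mistakes.** By the claim, the probability that $E$ holds and more than $j$ epochs begin is at most $2^{-j}$. On $E$, an epoch contains at most $3mR$ mistakes. The expected number of mistakes is therefore at most

$$
\frac1T\cdot T+3mR\sum_{j\ge0}2^{-j}=1+6mR .
$$

Substituting the values of $m$ and $R$ proves the theorem. ∎

### C.5 Proof of Theorem 4.6

**The product.** Let $q=2^a$, so that $2k\le q$. Draw $\lceil4^k\cdot2k\ln(2q)\rceil+1$ uniform points from $\{0,1\}^q$. There are at most $(2q)^{2k}$ choices of $2k$ coordinates and a pattern on them, and each is missed with probability less than $(2q)^{-2k}$. So for some outcome $\mathcal X$, every pattern appears on every $2k$ coordinates.

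Let $\mathcal H^\times$ consist of the $q$ coordinate functions on $\mathcal X$. Then $\log|\mathcal H^\times|=a$ and $2k\le\log n=O(k+\log a)=O(k)$. We construct a refuting family of size $\binom qk\ge2^{ak/2}$, after which Lemma 3.2 gives the bound. We identify sets of hypotheses with subsets of $[q]$.

For $g:\mathcal X\to\{0,1\}$, let $\mathcal F_g$ be the family of sets of size at most $k$ that do not refute $g$. Any two members $V,V'$ of $\mathcal F_g$ intersect. Otherwise some $x\in\mathcal X$ is all ones on $V$ and all zeros on $V'$, and one of the two sets refutes $g$ at $x$.

Define $\tilde g:\{0,1\}^q\to\{0,1\}$ by letting $\tilde g(u)=1$ exactly when $u$ is all ones on some member of $\mathcal F_g$. No $V\in\mathcal F_g$ refutes $\tilde g$ on the full cube. Indeed, if $\tilde g(u)=0$, then $u$ has a zero in $V$. If $\tilde g(u)=1$, then $u$ is all ones on a set that intersects $V$, so it has a one in $V$. Consequently, every set of size at most $k$ that refutes $\tilde g$ on the cube also refutes $g$ on $\mathcal X$.

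On the cube, the monomials of the $\binom qk$ sets of size $k$ are linearly independent. Run Algorithm 1 there, starting from these sets, with inputs $\tilde g_1,\tilde g_2,\dots$. After step $j$, every set refutes $g_j$ on $\mathcal X$, and at most $2^j$ sets are empty. The construction in Appendix B.3 turns these shrinking sets into the required family.

**The sum.** If $k\le a$, let $v=\lceil a/k\rceil$ and $\mathcal X=[v]\times[2^k]$. Let $\mathcal H^+$ consist of the functions that equal $1$ at exactly one point of each of the $v$ rows. Then $\log|\mathcal H^+|=vk=\Theta(a)$ and $k\le\log n\le2k$. Predicting $1$ only at known positive points makes at most $v$ mistakes, so $d\le v$. Theorem 4.4 gives at most $v(k+\log T)\operatorname{polylog}(a)/\varepsilon$ expected mistakes.

If $k>a$, let $\mathcal X$ be the disjoint union of $\{0,1\}^k$ and $[2^a]$. Let $\mathcal H^+$ consist of the coordinate functions on the first part and the point functions on the second, each extended by zero. Then $|\mathcal H^+|=k+2^a$ and $n=2^k+2^a$. Predicting $0$ until the first mistake leaves at most $k$ hypotheses, so $d\le1+\log k$ by halving. Theorem 4.4 gives at most $(k+\log T)\operatorname{polylog}(k)/\varepsilon$ expected mistakes.

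Both bounds are at most $(a+k)\log T\cdot\operatorname{polylog}(a+k)/\varepsilon$. ∎
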